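# Convex Certificates of Global Optimality in k-means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed number of clusters $k$ and a fixed dimension $d$, an optimal k-means clustering of $n$ points can be found in polynomial time by enumerating Voronoi partitions. Optimality can also be certified by a linear or semidefinite relaxation whose feasible region does not depend on the data. We ask how large such a relaxation must be in order to be exact on every input. We prove that a relaxation of Sherali–Adams type is always exact at level $O(\log n)$, with no assumption on the separation or precision of the points. Its size is $n^{O(\log n)}$, and this is optimal. For two clusters in dimension four, for three clusters in dimension three, and for all larger parameters, every exact linear relaxation has size $n^{\Omega(\log n)}$, and every exact semidefinite relaxation has superpolynomial size. The lower bounds are unconditional.

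Keywords: clustering, Voronoi diagrams, convex relaxations, extended formulations

## 1. Introduction

Let $S=(p_1,\dots,p_n)$ be a list of points in $\mathbb R^d$, with repetitions allowed, and let $2\le k\le n$. A *labeling* $x\in\{1,\dots,k\}^n$ divides the points into clusters with centroids $\mu_j(x)$. Its within-cluster sum of squares is

$$cost(x)=\sum_{a=1}^n |p_a-\mu_{x_a}(x)|^2 .$$

We write $opt$ for the minimum. A heuristic supplies an upper bound on $opt$. To know that its answer is globally optimal, one needs a matching lower bound.

One way to obtain it is geometric enumeration. Inaba, Katoh and Imai [1] list all Voronoi partitions in time $O(n^{dk+1})$. Tîrnăucă, Gómez-Pérez, Balcázar and Montaña [2] reduce the enumeration to solving linear systems, reach time $O(n^{d+2})$ for two clusters, and compute benchmark optima for two and three clusters in dimensions up to five.

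A second way is convex relaxation. The clusterings are embedded in a convex set chosen before the data are seen, and the cost becomes a linear function on that set. The semidefinite program of Peng and Wei [3] is exact on suitably separated data [4, 5] and underlies an exact solver [6]. The linear program of De Rosa and Khajavirad [7] is almost always exact in experiments, although it fails on some inputs [8].

For fixed $k$ and $d$ the problem is solvable in polynomial time, so NP-hardness says nothing against a relaxation of polynomial size that never fails. We show that there is no such relaxation, and we determine the size needed in the linear case.

- For all fixed $k$ and $d$, global optimality can be proved by adding inequalities, each involving only the cluster sizes and the labels of $O(\log n)$ points (Theorem 1). Thus a single linear program of size $n^{O(\log n)}$ is exact on all data sets (Corollary 1).
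- If $d\ge3$ and $(k,d)\ne(2,3)$, every exact linear relaxation has size $n^{\Omega(\log n)}$, and every exact semidefinite relaxation has size $n^{\Omega(\sqrt{\log n/\log\log n})}$ (Theorem 2).

For example, with $k=2$ and $d=4$ the algorithm of [2] takes time $O(n^6)$. No polynomial family of valid inequalities, fixed in advance, makes the relaxation of [3] or [7] exact in that case.

The logarithm comes from a binary search in both results. For the upper bound, we estimate the centroids of an unknown clustering from $O(\log n)$ of its labels. The mean squared error is at most the excess cost of that clustering, and the analysis itself uses only local inequalities. For the lower bound, we place the same small obstruction at many positions, and show that a certificate of low degree cannot locate most of them.

## 2. Preliminaries and Related Work

The values $k$ and $d$ are fixed. The letter $C$ and the $O$-notation stand for constants depending only on them. A *clustering* is a labeling that uses all $k$ labels; some clustering has cost $opt$.

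For a tuple of centers $c=(c_1,\dots,c_k)\in\mathbb R^{dk}$, put

$$h(x)=cost(x)-opt,\qquad L_c(x)=\sum_a|p_a-c_{x_a}|^2-opt .$$

The *Voronoi labeling* $y^c$ sends each point to the nearest center of least index. The *regret* of giving label $l$ to point $a$ is

$$r^c_a(l)=|p_a-c_l|^2-\min_j|p_a-c_j|^2.$$

**Fact 1.** *For every labeling $x$, with cluster sizes $m_j$, and every tuple $c$,*

$$L_c(x)=h(x)+\sum_{j:\,m_j>0}\frac1{m_j}\Big|\sum_{a:\,x_a=j}(p_a-c_j)\Big|^2 ,\tag{1}$$

$$L_c(x)=L_c(y^c)+\sum_a r_a^c(x_a).\tag{2}$$

*Every term on the right-hand sides is nonnegative.*

Both identities follow by expansion. They imply that an optimal labeling sends each point to a nearest centroid, and that some optimal labeling gives equal labels to equal points.

We use the standard model of relaxations from [9, 10].

**Definition 1.** A *linear relaxation of size $r$* for $(n,k,d)$ consists of:

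- a set $\mathcal Q$, the intersection of $\mathbb R^r_{\ge0}$ with an affine subspace;
- a point $Z_x\in\mathcal Q$ for each clustering $x$;
- for each data set $S$, an affine function $\phi_S$ such that $\phi_S(Z_x)$ is the cost of $x$ on $S$, for all clusterings $x$.

Neither $\mathcal Q$ nor $Z_x$ depends on $S$. A *semidefinite relaxation of size $r$* uses the cone of positive semidefinite $r\times r$ matrices in place of $\mathbb R^r_{\ge0}$. The *value* on $S$ is $\inf_{\mathcal Q}\phi_S$. The relaxation is *exact* if this value equals $opt$ for every $S$.

**Example 1.** *In [3], the entry $(a,b)$ of $Z_x$ is $1/m_j$ if $x_a=x_b=j$, and zero if the labels differ. The set $\mathcal Q$ consists of the positive semidefinite matrices with nonnegative entries, row sums one and trace $k$. The objective is $\frac12\sum_{a,b}|p_a-p_b|^2Z_{ab}$. This is a semidefinite relaxation of size $O(n^2)$, and each further valid linear inequality adds one to the size.*

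A matrix has *nonnegative rank* at most $r$ if its entries can be written as $\langle A_i,B_j\rangle$ with $A_i,B_j\in\mathbb R^r_{\ge0}$. The *semidefinite rank* is defined likewise, with positive semidefinite $r\times r$ matrices. Duality gives the following standard fact [11, 12].

**Fact 2.** *If a linear (semidefinite) relaxation of size $r$ has value at least $\beta_S$ on each data set $S$ of some family, then the matrix with entries $\phi_S(Z_x)-\beta_S$ has nonnegative (semidefinite) rank at most $r+1$.*

We next define local certificates. Fix positive integers $n_1,\dots,n_k$ with sum $n$. The *slice* $X$ is the set of clusterings with these cluster sizes.

**Definition 2.** For functions $f,g$ on $X$, write $f\preceq_t g$ if $g-f$ is a nonnegative linear combination of indicator functions of events

$$x_{a_1}=j_1,\ \dots,\ x_{a_s}=j_s,\qquad 0\le s\le t.$$

For fixed $t$, such inequalities can be added and chained. If $f\preceq_t g$ and $0\preceq_s W$, then $Wf\preceq_{s+t}Wg$. Call a function *additive* if it has the form $\sum_a g_a(x_a)$. Constants and the functions $L_c$ are additive.

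**Fact 3.** *If $f,g$ are additive and $f\le g$ on $X$, then $f\preceq_1 g$.*

*Proof.* Write $g-f=\sum_a e_a(x_a)$. Minimizing this over $X$ is a transportation problem, whose polytope is integral. By duality there are numbers $u_a,v_j$ with $e_a(j)\ge u_a+v_j$ and $\sum_a u_a+\sum_j n_jv_j=\min_X(g-f)$. Hence, on $X$,

$$g-f=\min_X(g-f)+\sum_a\big(e_a(x_a)-u_a-v_{x_a}\big).\qquad\square$$

With the slice fixed, we use the notation

$$\|c\|^2=\sum_j n_j|c_j|^2,\qquad \ell(c)=\min_{x\in X}L_c(x).$$

On $X$, identity (1) reads

$$L_c(x)=h(x)+\|c-\mu(x)\|^2 .\tag{3}$$

Fact 3 therefore gives, for all tuples $c$ and $q$,

$$0\preceq_1\ell(c)\preceq_1L_c,\qquad L_c\preceq_1 2L_q+2\|c-q\|^2.\tag{4}$$

A *sampler* is a randomized procedure, with finitely many possible runs, that knows $S$ and $X$ and inspects an unknown $x\in X$. In each *step* it either reads one label $x_a$, or draws a uniformly random member of one cluster of $x$. Its other computations are unrestricted, since samplers serve only to prove that certificates exist.

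Drawing from cluster $j$ returns $a$ with probability $[x_a=j]/n_j$, where brackets denote an indicator. So the probability $W(x)$ of any run with at most $t$ steps satisfies $0\preceq_tW$. Consequently, an inequality between quantities determined by the run, if it holds on every run, gives an inequality $\preceq_t$ between their expectations.

**Fact 4.** *Let a sampler with at most $t$ steps output a tuple $\xi$ with $\mathbb E\xi=\mu(x)$ for all $x\in X$. Let $\bar\xi$ be the mean of $s$ independent outputs. For every fixed tuple $b$,*

$$\mathbb E\|\bar\xi-\mu(x)\|^2\preceq_{2t}\frac2s\,\mathbb E\|\xi-b\|^2 .$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$. The left side equals $\frac1{2s}\mathbb E\|\xi-\xi'\|^2$. On every pair of runs, $\|\xi-\xi'\|^2\le2\|\xi-b\|^2+2\|\xi'-b\|^2$. □

We close the section with the relation to earlier work. Recent papers on exact k-means study the running time as $k$ or $d$ grows. In particular, Bai, Fomin and Xu [13] obtain an exponent sublinear in $k$ in the plane, and W[1]-hardness from dimension three on. Those results do not bound the size of relaxations for fixed parameters. The exactness results of [4, 5, 7, 8] impose conditions on the data. General rounding theorems for objectives of low rank, such as [14], give approximations rather than exact values. We know of no earlier exact relaxation of subexponential size for arbitrary fixed $k,d$, and of no earlier superpolynomial lower bound for any fixed pair. The best-known example of a tractable problem without a small linear formulation is perfect matching [15].

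Several of our tools have precedents. Estimating a centroid from random cluster members goes back to [1]. The correspondence between query algorithms and Sherali–Adams certificates is developed in [16]. Optimality is known to keep points away from Voronoi boundaries [17], and Bai et al. [18] bound the number of points near a boundary by an exchange argument. Lemma 2 is a weighted version of that idea for nearly optimal centers. Choosing a point of a net by pairwise tests is the method of Le Cam and Birgé [19]. Our lower bounds use the lifting theorems of [10, 20] and the smallest case of the knapsack obstruction of [21, 22]. The semidefinite part is related to polynomial lower bounds for ordered search [23].

## 3. Certifying the Optimal Clustering

Fix a data set and a slice $X$. We shall prove that $0\preceq h$, where $\preceq$ without a subscript means $\preceq_t$ for some $t=O(\log n)$. On $X$,

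$$cost(x)=\sum_j\frac1{n_j}\sum_{a<b}|p_a-p_b|^2\,[x_a=x_b=j].\tag{5}$$

This settles the case $opt=0$, so assume $opt>0$.

### 3.1. Choosing a Scale

Fix an optimal partition into $k-1$ clusters, and let its cost be $opt+\Delta$. Let $o_a$ be the centroid of the cluster containing point $a$ in this partition. Write $\nu_{jl}=\min\{n_j,n_l\}$.

**Lemma 1.**

*(a) We have $opt\le2dk(1+\ln n)\Delta$.*

*(b) For every labeling $x$ and tuple $c$, $\ \sum_a|o_a-c_{x_a}|^2\le2L_c(x)+4k^2\Delta$.*

*(c) If $\ell(c)\le\Delta/25$, then $\sqrt{\nu_{jl}}\,|c_j-c_l|\ge\sqrt\Delta/2$ for all $j\ne l$.*

*Proof.* Let $A$ be a subset of one of the $k-1$ clusters. Giving $A$ its own center saves at most $\Delta$, so

$$\Big|\sum_{a\in A}(p_a-o_a)\Big|^2\le|A|\Delta.\tag{6}$$

(a) Fix a cluster, a coordinate and a sign. Among the coordinates of $p_a-o_a$ with that sign, let $u_i$ be the $i$-th largest absolute value. Applying (6) to the $i$ largest gives $u_i^2\le\Delta/i$. Summing over all choices bounds $opt+\Delta$ as required.

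(b) We have

$$L_c(x)=\Delta+\sum_a|o_a-c_{x_a}|^2+2\sum_a\langle p_a-o_a,\ o_a-c_{x_a}\rangle .$$

The two partitions have at most $k^2$ intersections $A$. On each, $o_a-c_{x_a}$ is a constant vector $e$. By (6), its contribution to the last term is at least $-2\sqrt{|A|\Delta}\,|e|\ge-\frac12|A||e|^2-2\Delta$.

(c) Let $x\in X$ attain $\ell(c)$. Merging its clusters $j$ and $l$ increases the cost by at most $\nu_{jl}|\mu_j-\mu_l|^2$. This quantity is therefore at least $24\Delta/25$. By (3), both $\sqrt{\nu_{jl}}|\mu_j-c_j|$ and $\sqrt{\nu_{jl}}|\mu_l-c_l|$ are at most $\sqrt\Delta/5$. Finally, $\sqrt{24/25}-2/5>1/2$. □

By (a), $\Delta>0$. From now on we rescale the data so that $\Delta=1$. Then $opt=O(\log n)$.

### 3.2. Counting the Points near a Boundary

Fix $c$ and write $y=y^c$. A *move* of $c$ is a pair $e=(a,l)$ with $l\ne y_a$. Put $j=y_a$ and $\nu=\nu_{jl}$. The move *involves* the labels $j$ and $l$, and a labeling $x$ *uses* it if $x_a=l$. Its *weight* and *margin* are

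$$w_e=\frac{|p_a-c_l|}{\sqrt\nu},\qquad \lambda_e=\sqrt\nu\,\big(|p_a-c_l|-|p_a-c_j|\big).$$

Factoring a difference of squares gives

$$\lambda_ew_e\le r^c_a(l)\le2\lambda_ew_e.\tag{7}$$

Since $|p_a-c_l|\ge|c_j-c_l|/2$, Lemma 1(c) gives

$$w_e\ge\frac1{4\nu}\qquad\text{whenever }\ell(c)\le1/25.\tag{8}$$

Fix the constants

$$K=384d^2k^2,\qquad \varepsilon=\frac1{32K},\qquad \gamma=\frac1{96kK}.$$

The *core* $Y_j$ of $c$ consists of the points with $y_a=j$ all of whose moves have margin greater than $\varepsilon$.

**Lemma 2.** *Suppose that $\ell(c)\le\varepsilon^2$.*

*(a) If $\sqrt{\ell(c)}\le\lambda\le\varepsilon$, the moves of margin at most $\lambda$ have total weight at most $K\lambda$. If also $\lambda\le\varepsilon/n$, there are no such moves.*

*(b) For every $j$, $\ |Y_j|\ge3n_j/4$ and $|y^{-1}(j)|\le5n_j/4$.*

*(c) If the moves used by a labeling $x$ have total weight $W\le1/16$, then $x$ is a clustering and $\|\mu(x)-c\|\le2k\big(W+2\sqrt{\ell(c)}\big)$.*

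*Proof.* Let $x^*\in X$ attain $\ell(c)$.

(a) Fix an ordered pair $(j,l)$, put $\nu=\nu_{jl}$, and choose $i\in\{j,l\}$ with $n_i=\nu$. Let $A$ be a set of at most $\nu$ points with $y_a=j$ whose moves to $l$ have margin at most $\lambda$. Let $W$ be the total weight of these moves.

For $B\subseteq A$, modify $x^*$ in two ways: label all of $B$ with $j$, or label all of $B$ with $l$. By (2) and (7), both labelings have $L_c\le\lambda^2+2\lambda W$. Their $i$-th clusters have at most $2\nu$ points and differ exactly by $B$. Identity (1), which also holds outside $X$, gives

$$\Big|\sum_{a\in B}(p_a-c_i)\Big|\le2\sqrt{2\nu(\lambda^2+2\lambda W)}.$$

Take for $B$ the points at which a given coordinate of $p_a-c_i$ has a given sign, and add the $2d$ resulting inequalities:

$$\sum_{a\in A}|p_a-c_i|\le4d\sqrt{2\nu(\lambda^2+2\lambda W)}.$$

By (8) and $\lambda\le1/8$, we have $|p_a-c_i|\ge|p_a-c_l|/2$ on $A$. Hence $W^2\le128d^2(\lambda^2+2\lambda W)$, which implies $W\le384d^2\lambda<1/4$.

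If $|A|=\nu$, then (8) gives $W\ge1/4$. So there are fewer than $\nu$ eligible points, and $A$ may contain them all. Summing over $(j,l)$ proves the first assertion. The second follows from (8), because $K\varepsilon/n<1/(4n)$.

(b) Consider the moves that have margin at most $\varepsilon$ or are used by $x^*$. By (a), (2) and (7), their total weight is at most $K\varepsilon+\ell(c)/\varepsilon\le1/16$. By (8), at most $n_j/4$ of them involve $j$. Every point with $x^*_a=j$ outside $Y_j$ has such a move. So does every point with $y_a=j\ne x_a^*$. Both bounds follow.

(c) By (8), at most $n_j/4$ moves used by $x$ involve $j$. By (b), cluster $j$ of $x$ has at least $n_j/2$ points. Each move $e$ of a point $a$ that involves $j$ satisfies $|p_a-c_j|\le\sqrt{n_j}\,w_e$. Applying (1) to $y$ and then making the moves, we obtain

$$\Big|\sum_{a:\,x_a=j}(p_a-c_j)\Big|\le\sqrt{n_j}\,\big(2\sqrt{\ell(c)}+W\big).$$

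Thus $\sqrt{n_j}\,|\mu_j(x)-c_j|\le2(W+2\sqrt{\ell(c)})$ for every $j$. □

### 3.3. Locating the Centroids

For a tuple $b$ and a number $\rho>0$, let $R_{b,\rho}(x)$ be the total weight of the moves of $b$ that are used by $x$ and have margin greater than $4\gamma\rho$. This function is additive. One label is enough to compare two distant candidates.

**Lemma 3.** *Let $0<\rho\le\varepsilon$. Suppose that $\ell(b),\ell(b')\le\gamma^2\rho^2$ and $\|b-b'\|\ge\rho/2$. There is a one-step sampler that rejects exactly one of $b,b'$ and satisfies*

$$\Pr[b\text{ is rejected}]\preceq_1\frac{16k}\rho R_{b,\rho},\qquad \Pr[b'\text{ is rejected}]\preceq_1\frac{16k}\rho R_{b',\rho}.$$

*Proof.* Let $x$ be any labeling, and let $W,W'$ be the total weights of the moves of $b,b'$ that it uses. If both are at most $1/16$, Lemma 2(c) gives $\rho/2\le2k(W+W'+4\gamma\rho)$. So in all cases $W+W'\ge\rho/(4k)-4\gamma\rho$. By Lemma 2(a),

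$$R_{b,\rho}(x)+R_{b',\rho}(x)\ge\frac\rho{4k}-12K\gamma\rho=\frac\rho{8k}.$$

Let $g_a(l)$ and $g'_a(l)$ be the contributions of point $a$ to these two functions when its label is $l$. Put $\omega_a=\min_l(g_a(l)+g_a'(l))$ and $\omega=\sum_a\omega_a$. Since $x$ was arbitrary, $\omega\ge\rho/(8k)$.

Choose $a$ with probability $\omega_a/\omega$ and read $x_a$. Reject $b$ if $g_a(x_a)\ge\omega_a/2$. Otherwise $g'_a(x_a)\ge\omega_a/2$, and we reject $b'$. The rejection probabilities are at most $2R_{b,\rho}/\omega$ and $2R_{b',\rho}/\omega$. They are additive, so Fact 3 applies. □

Put $T=\lceil\log_2n\rceil$ and $\rho_i=2^{-i}\varepsilon$. Let $\mathcal N_i$ be a maximal set of tuples $b$ with $\ell(b)\le\gamma^2\rho_i^2$ whose mutual distances exceed $\gamma\rho_i$. This set may be empty.

**Algorithm 1** (locating the centroids).

1. Let $c^{-1}$ be any fixed tuple.
2. For each round $i=0,\dots,T$:
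   - If $i=0$, the candidates are all members of $\mathcal N_0$. Otherwise they are the members of $\mathcal N_i$ within distance $3\rho_i$ of $c^{i-1}$.
   - Apply Lemma 3, with $\rho=\rho_i$, to each pair of candidates at distance at least $\rho_i/2$.
   - Let $c^i$ be the first candidate not rejected in this round. If there is none, put $c^i=c^{i-1}$.
3. Choose $z\in X$ minimizing $L_{c^T}$, and output $c=\mu(z)$.

**Proposition 1.** *Algorithm 1 takes $O(\log n)$ steps. For every tuple $q$, its output satisfies*

$$\mathbb E\min\{\|c-q\|^2,1\}\preceq CL_q.$$

*Proof.* By Lemma 1(b), every tuple with $\ell\le1$ is within distance $3k$ of one of the at most $k^k$ tuples formed from the centroids $o_a$. A volume comparison in $\mathbb R^{dk}$ shows that $|\mathcal N_0|=O(1)$. The same comparison gives $O(1)$ candidates in each later round. This bounds the number of steps.

Fix $q$. Say that round $i$ *fails* if $\|c^i-q\|>\rho_i$, and let $E_i$ be the event that it is the first round to fail.

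*The error on one run.* Let $x^*\in X$ attain $\ell(q)$, and put $\delta=\|c^T-q\|$. By (3), (4) and the choice of $z$,

$$\|c-q\|^2\le L_q(z)\le2L_{c^T}(x^*)+2\delta^2\le4\ell(q)+6\delta^2.\tag{9}$$

On $E_i$ with $i\ge1$, we have $\delta\le2\rho_i+\sum_{j\ge i}3\rho_j\le8\rho_i$. On $E_0$, the truncated error is at most $1=\rho_0^2/\varepsilon^2$.

Suppose that no round fails, so that $\delta\le\rho_T\le\varepsilon/n$. If $\ell(q)\ge\rho_T^2$, then (9) bounds the error by $10\ell(q)$. Otherwise Lemma 2(a), with (7) and (8), shows that every move of $q$ has regret at least $\varepsilon/(4n^2)$. But

$$L_q(x^*)\le L_q(z)\le10\rho_T^2<\varepsilon/(4n^2).$$

Hence $z=x^*=y^q$, and $\|c-q\|^2\le\ell(q)$.

Taking expectations of these bounds gives

$$\mathbb E\min\{\|c-q\|^2,1\}\preceq10\ell(q)+C\sum_i\rho_i^2\Pr[E_i].\tag{10}$$

*The probability of a first failure.* Let $I$ be the set of rounds with $\ell(q)\le\gamma^2\rho_i^2$. For the other rounds, use $\Pr[E_i]\preceq1$ and $\sum_{i\notin I}\rho_i^2\le2\ell(q)/\gamma^2$.

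For $i\in I$, maximality gives $b^i\in\mathcal N_i$ within distance $\gamma\rho_i$ of $q$. If no earlier round has failed, $b^i$ is a candidate. If it is not rejected, then all candidates at distance at least $\rho_i/2$ from it are rejected, and the round does not fail. A union bound over the $O(1)$ comparisons of $b^i$ shows that the conditional probability of failure is $\preceq CR_{b^i,\rho_i}/\rho_i$.

Multiply this inequality by the probability of each history without an earlier failure, and add. The sum of those probabilities is $\preceq1$. Therefore

$$\rho_i^2\Pr[E_i]\preceq C\rho_iR_{b^i,\rho_i}.\tag{11}$$

*The sum over rounds.* Fix a point $a$ and two labels $j\ne l$. Put $\nu=\nu_{jl}$ and $g=|p_a-q_l|-|p_a-q_j|$. Consider the rounds $i\in I$ in which $y_a^{b^i}=j$ and the move $(a,l)$ of $b^i$ has margin greater than $4\gamma\rho_i$.

Passing from $b^i$ to $q$ changes each of the two distances by at most $\gamma\rho_i/\sqrt\nu$. In each such round, therefore, $2\gamma\rho_i\le g\sqrt\nu$, and the move has weight at most $2|p_a-q_l|/\sqrt\nu$. If there are such rounds, their values $\rho_i$ add up to at most $g\sqrt\nu/\gamma$. When $x_a=l$, their total contribution to $\sum_i\rho_iR_{b^i,\rho_i}(x)$ is then at most

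$$\frac2\gamma\,g\,|p_a-q_l|\le\frac2\gamma\,r^q_a(l).$$

Summing over $a$ and $j$, and using (2) and Fact 3, gives

$$\sum_{i\in I}\rho_iR_{b^i,\rho_i}\preceq_1\frac{2k}\gamma L_q.$$

Together with (4), (10) and (11), this proves the proposition. □

### 3.4. Refining the Estimate

The constant in Proposition 1 is too large for an exact certificate. We reduce the error by importance sampling.

**Lemma 4.** *If $\ell(c)\le\varepsilon^2$, there are a tuple $b$ and a one-step sampler with output $\zeta$ such that $\mathbb E\zeta=\mu(x)$ and*

$$\mathbb E\|\zeta-b\|^2\preceq_1C(\log n)L_c.$$

*Proof.* Write $y=y^c$ and $\alpha_a=|p_a-c_{y_a}|$. Let $v_{al}$ be the tuple whose $l$-th component is $(p_a-c_l)/n_l$ and whose other components are zero. Put $u_{al}=v_{al}-v_{a,y_a}$ and $b=c+\sum_av_{a,y_a}$. Then

$$\mu(x)=b+\sum_au_{a,x_a}\quad\text{on }X,$$

and $\|u_{al}\|^2\le2w_e^2$ for every move $e=(a,l)$.

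For a move of margin at most $\varepsilon$, put $\tilde\lambda_e=\max\{\lambda_e,\sqrt{\ell(c)}\}$. By Lemma 2(a), $\varepsilon/n<\tilde\lambda_e\le\varepsilon$. The same lemma shows that the ratios $w_e/\tilde\lambda_e$ add up to at most $2K$ on each range $\rho_{i+1}<\tilde\lambda_e\le\rho_i$. Define

$$\pi_a=\frac1{n_{y_a}}+\alpha_a^2+\sum_{e=(a,l):\ \lambda_e\le\varepsilon}\frac{w_e}{\tilde\lambda_e},\qquad \Pi=k+\sum_a\pi_a.$$

We have $\sum_a1/n_{y_a}\le5k/4$ by Lemma 2(b), and $\sum_a\alpha_a^2\le opt+1$. Thus $\Pi=O(\log n)$.

The sampler reads the label of $a$ with probability $\pi_a/\Pi$. For each $j$, it draws a member of cluster $j$ with probability $1/\Pi$. It therefore sees point $a$ with probability

$$P_a=\frac{\pi_a+1/n_{x_a}}{\Pi},$$

a number determined by $a$ and its label. It outputs $\zeta=b+u_{a,x_a}/P_a$. This is unbiased, and

$$\mathbb E\|\zeta-b\|^2\le2\Pi\sum_{e=(a,l)\text{ used by }x}\frac{w_e^2}{\pi_a+1/n_l}.\tag{12}$$

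If $\lambda_e\le\varepsilon$, the summand is at most $w_e\tilde\lambda_e$. This is at most the regret of $e$ unless $\lambda_e<\sqrt{\ell(c)}$. By Lemma 2(a), those exceptional summands add up to at most $K\ell(c)$.

If $\lambda_e>\varepsilon$, put $\nu=\min\{n_{y_a},n_l\}$. Then

$$\frac{w_e}{\lambda_e}=\frac1\nu+\frac{\alpha_a}{\lambda_e\sqrt\nu}\le\frac1\varepsilon\Big(\frac1\nu+\alpha_a^2\Big)\le\frac{\pi_a+1/n_l}\varepsilon .$$

So the summand is at most $r_a^c(l)/\varepsilon$. The sum in (12) is thus at most $CL_c(x)$ on $X$. Since $\mathbb E\|\zeta-b\|^2$ is additive, Fact 3 completes the proof. □

**Proposition 2.** *For every fixed $\theta>0$ and every tuple $c$, there is a sampler with $O(1+\theta^{-1}\log n)$ steps whose output $\hat c$ satisfies, for every tuple $q$,*

$$\mathbb E\|\hat c-\mu(x)\|^2\preceq\theta\big(L_q+\min\{\|c-q\|^2,1\}\big).$$

*Proof.* Let $\xi$ be the tuple obtained by drawing one member of each cluster. It is unbiased, and $\mathbb E\|\xi-q\|^2=L_q+opt$.

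If $\ell(c)>\varepsilon^2$, output the mean of $s$ independent copies of $\xi$. Otherwise, for each $j$, read the label of a uniformly random point of the core $Y_j$. If each of these points has its Voronoi label, output the mean of $s$ independent copies of $\zeta$ from Lemma 4. If not, use $\xi$ as before.

Let $P(x)$ be the probability that $\zeta$ is used, and put $\delta=\min\{\|c-q\|^2,1\}$. We claim that

$$1-P\preceq C(L_q+\delta),\qquad PL_c\preceq C(L_q+\delta).\tag{13}$$

First we show that $1-P\preceq CL_c$. If $\ell(c)>\varepsilon^2$, this follows from (4). Otherwise $P=\prod_j\varphi_j$, where $\varphi_j(x)$ is the fraction of $Y_j$ with label $j$. A point leaving $Y_j$ has regret at least $\varepsilon/(4n_j)$. Lemma 2(b) now gives

$$1-P\preceq\sum_j(1-\varphi_j)\preceq\frac8\varepsilon L_c.$$

If $\|c-q\|\le1$, both parts of (13) follow from (4) and $0\preceq P\preceq1$.

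Suppose instead that $\delta=1$. The first part is immediate. For the second we may assume $\ell(c)\le\varepsilon^2$, since otherwise $P=0$. We have $P\|c-q\|^2\preceq\sum_j\varphi_jn_j|c_j-q_j|^2$. By Lemmas 2(b) and 1(b), this additive function is at most

$$2\sum_{a:\,x_a=y^c_a}|c_{y^c_a}-q_{x_a}|^2\le4\sum_a|o_a-c_{y_a^c}|^2+4\sum_a|o_a-q_{x_a}|^2\le C(1+L_q).$$

Fact 3 and (4) give the second part of (13).

Finally, Fact 4, Lemma 4, Lemma 1(a) and (13) yield

$$\mathbb E\|\hat c-\mu(x)\|^2\preceq\frac2s\Big(C(\log n)PL_c+(1-P)(L_q+opt)\Big)\preceq\frac{C'\log n}s\,(L_q+\delta),$$

where $C'$ depends only on $k,d$. Take $s=\lceil C'\theta^{-1}\log n\rceil$. □

### 3.5. The Certificate

**Theorem 1.** *For all $k$ and $d$ there is a constant $C$ with the following property. For every list of $n$ points in $\mathbb R^d$ and every slice,*

$$opt\preceq_t cost,\qquad t=\lceil C\log n\rceil.$$

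*Proof.* Run Algorithm 1, and apply Proposition 2 to its output. Let $W_{\hat c}(x)$ be the probability that the final output is $\hat c$. Then $0\preceq W_{\hat c}$ and $\sum_{\hat c}W_{\hat c}=1$. Define

$$D(x)=\sum_{\hat c}W_{\hat c}(x)\,\|\hat c-\mu(x)\|^2.$$

The two propositions give $D\preceq\theta(1+C)L_q$ for every $q$. Choose $\theta=1/(1+C)$, so that $0\preceq L_q-D$ for every $q$.

Now let $q$ range over the possible outputs of the same sampler. By (3),

$$\sum_qW_q\,(L_q-D)=(h+D)-D=h.$$

Each summand is a product of two functions with certificates of level $O(\log n)$. Hence $0\preceq h$. □

**Corollary 1.** *For fixed $k$ and $d$, there is an exact linear relaxation of size $n^{O(\log n)}$.*

*Proof.* Take $t\ge2$ as in Theorem 1. Use one variable for each pair $(X,\alpha)$, where $X$ is a slice and $\alpha$ labels at most $t$ points. There are at most $n^k(kn+1)^t$ variables. The corresponding entry of $Z_x$ is one if $x$ lies in $X$ and extends $\alpha$, and zero otherwise. Let $\mathcal Q$ consist of the nonnegative vectors in the affine hull of the $Z_x$. Define $\phi_S$ by (5), summed over the slices.

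Theorem 1 gives a linear form with nonnegative coefficients that agrees with $\phi_S-opt$ at every $Z_x$. The two functions agree on the affine hull, so $\phi_S\ge opt$ on $\mathcal Q$. □

This is the Sherali–Adams construction [24], applied to each slice with all valid linear equations imposed. The equations can be computed in time $n^{O(\log n)}$ from the matrix $\sum_xZ_xZ_x^{\mathsf T}$, whose nonzero entries are multinomial coefficients.

## 4. Particular Cases that Require Large Relaxations

We first construct a quadratic function that has no certificate of low degree. We then realize it as the excess cost of a clustering problem.

### 4.1. A Quadratic Function

Fix positive constants $\kappa_1,\dots,\kappa_4$. For Boolean variables $z_{ji}$, with $1\le j\le4$ and $1\le i\le m$, put $A_j=\sum_iz_{ji}$ and $A=\sum_jA_j$. Define

$$F(z)=(A-2m)(A-2m-1)+\sum_{j=1}^4\kappa_j\Big(\sum_{i=1}^m(2i-1)z_{ji}-A_j^2\Big).\tag{14}$$

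All five terms are nonnegative. The last four vanish on *staircases*, the assignments in which each row consists of ones followed by zeros. Thus $\min F=0$ and $\max F=O(m^2)$.

A *third difference* of a function on $\{0,1\}^4$ is its alternating sum over one of the eight three-dimensional faces. Write $|b|_1$ for the number of ones in $b$.

**Lemma 5.** *There is an absolute constant $\varepsilon_0>0$ such that no function $Q$ from $\{0,1\}^4$ to a Euclidean space satisfies both of the following conditions:*

- *for every $b$, the value $|Q(b)|^2$ is within $2\varepsilon_0$ of $(|b|_1-1)(|b|_1-2)$;*
- *every third difference has squared norm at most $\varepsilon_0$.*

*Proof.* Write $\approx$ for equality up to $O(\sqrt{\varepsilon_0})$. The first condition gives $Q(b)\approx0$ when $|b|_1\in\{1,2\}$. The four faces through the origin then give $Q(b)\approx Q(0)$ when $|b|_1=3$. A face through $(1,1,1,1)$ gives $Q(1,1,1,1)\approx3Q(0)$. Taking norms yields $\sqrt6\approx3\sqrt2$, which is false for small $\varepsilon_0$. □

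**Proposition 3.** *There is $c_1>0$ such that the following holds for large $m$. Let $f$ be any function with $|f-F|\le\varepsilon_0$ on $\{0,1\}^{4m}$.*

*(a) The function $f$ is not a nonnegative combination of conjunctions of at most $\frac12\log_2m$ literals.*

*(b) On $\{0,1\}^{4m}$, the function $f$ is not a sum of squares of polynomials of degree at most $c_1\log m/\log\log m$.*

*Proof.* Let $\mathcal A$ be the set of $a\in\{0,\dots,m-1\}^4$ with $\sum_ja_j=2m-1$. Any three coordinates determine $a$. Choosing the first three in $[m/3,2m/3)$ shows that $|\mathcal A|=\Omega(m^3)$.

For $a\in\mathcal A$ and $b\in\{0,1\}^4$, let $z^{a+b}$ be the staircase with row sums $a+b$. For fixed $a$, these staircases form a four-dimensional subcube, whose *free variables* are the $z_{j,a_j+1}$. On this subcube,

$$F(z^{a+b})=(|b|_1-1)(|b|_1-2).$$

In each part we find a subcube that contradicts Lemma 5.

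(a) Suppose that $f=\sum_\alpha\lambda_\alpha I_\alpha$, where $\lambda_\alpha\ge0$ and each $I_\alpha$ is a nonzero conjunction of at most $t\le\frac12\log_2m$ literals. Averaging over the whole cube gives $\sum_\alpha\lambda_\alpha=O(2^tm^2)$.

A conjunction mentions three or more free variables for at most $4t^3$ values of $a$. So, for some $a$, the conjunctions that do this have total coefficient $O(2^tt^3/m)=o(1)$. Discard them, and let $Q(b)$ have the coordinates $\sqrt{\lambda_\alpha}I_\alpha(z^{a+b})$ for the remaining ones. Each coordinate depends on at most two free variables, so all third differences vanish. This contradicts Lemma 5.

(b) Change to variables in $\{-1,1\}$. Suppose that $f=|Q|^2$ on the cube, where $Q$ is a vector of multilinear polynomials of degree at most $t$. Let

$$H=(\partial_JQ)_{|J|=3}$$

collect all mixed third derivatives.

*A bound for $H$.* Fix $u\in[-\frac12,\frac12]^{4m}$, and take independent random signs $z_e$ with means $u_e$. The products $\prod_{e\in J}(z_e-u_e)$ are orthogonal, and their coefficients in $Q$ are $\partial_JQ(u)$. Hence

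$$(3/4)^3|H(u)|^2\le\mathbb E|Q(z)|^2=O(m^2).$$

By V. Markov's inequality, a univariate polynomial of degree at most $t$ that is bounded by one on $[-1,1]$ has coefficients of absolute value at most $e^t$. Apply this along lines through the origin, after taking inner products with unit vectors. Each homogeneous part $H_r$ of $H$ then has norm $O(e^tm)$ on the same box.

The symmetric $r$-linear form of $H_r$ is

$$\tilde H_r(\tau_1,\dots,\tau_r)=\frac1{r!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_r\,H_r\Big(\sum_i\epsilon_i\tau_i\Big)\Big],$$

where the $\epsilon_i$ are independent uniform signs. Since $(2r)^r/r!\le(2e)^r$,

$$|\tilde H_r(\tau_1,\dots,\tau_r)|=O\big((2e^2)^tm\big)\qquad\text{for all }\tau_i\in[-1,1]^{4m}.\tag{15}$$

*A common representation of staircases.* There are finitely many vectors $\tau_\omega\in[-1,1]^{4m}$ and weights $\pi_\omega\ge0$, with total $\Lambda=O(\log m)$, such that every staircase has the form

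$$\sum_\omega\pi_\omega s_\omega\tau_\omega,\qquad |s_\omega|\le1.\tag{16}$$

Only the numbers $s_\omega$ depend on the staircase.

To see this, fix a row and a power of two. Give independent uniform signs to the dyadic intervals of that length in the row, and put zeros elsewhere. Call the resulting vector $\tau$. The indicator vector of one of these intervals is the expectation of $\tau$ times that interval's sign. A prefix is a disjoint union of dyadic intervals with distinct lengths. A staircase is the constant vector $-1$ plus twice the indicators of four prefixes. This proves (16).

*Averaging over subcubes.* Fix one of the eight faces of $\{0,1\}^4$ and a vertex $b$ of it. Let $J(a)$ be the three free variables of this face in the subcube of $a$. Its third difference is $\pm8\,\partial_{J(a)}Q(z^{a+b})$.

Substitute (16) into each form $\tilde H_r$. The map $a\mapsto J(a)$ is injective. Therefore the vector

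$$\big(\partial_{J(a)}Q(z^{a+b})\big)_{a\in\mathcal A}$$

is a combination, with nonnegative weights of total at most $\sum_{r\le t}\Lambda^r$, of vectors obtained from those in (15) by deleting some blocks and multiplying the others by numbers in $[-1,1]$. Such operations do not increase the norm. Consequently,

$$\sum_{a\in\mathcal A}|\partial_{J(a)}Q(z^{a+b})|^2\le m^2(C\log m)^{2t}.$$

Add over the eight faces. For some $a$, all third differences have squared norm $O((C\log m)^{2t}/m)$. This is $o(1)$ if $c_1$ is small enough, and Lemma 5 is contradicted again. □

### 4.2. Two and Three Clusters

We need unit vectors $s_1,\dots,s_k$, and four points $u_j$ with a source label $\alpha_j$ and a target label $\beta_j$. Table 1 gives them, with $e_i$ denoting the standard basis.

| | $k=2$, $d=4$ | $k=3$, $d=3$ |
|---|---|---|
| $s_1,\dots,s_k$ | $e_1,\ -e_1$ | $e_1,\ e_2,\ e_3$ |
| $u_1$; $\alpha_1\to\beta_1$ | $(0,1,1,1)$; $1\to2$ | $(0,0,-1)$; $2\to1$ |
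| $u_2$; $\alpha_2\to\beta_2$ | $(0,1,-1,-1)$; $1\to2$ | $(\frac32,\frac32,-\frac12)$; $1\to2$ |
| $u_3$; $\alpha_3\to\beta_3$ | $(0,-1,1,-1)$; $1\to2$ | $(1,0,1)$; $3\to1$ |
| $u_4$; $\alpha_4\to\beta_4$ | $(0,-1,-1,1)$; $1\to2$ | $(0,1,1)$; $2\to3$ |
| $\kappa$ | $2$ | $1$ |

*Table 1: The two configurations.*

In both cases, $\langle u_j,s_l\rangle$ is largest exactly for $l\in\{\alpha_j,\beta_j\}$. Let $U_j\in\mathbb R^{dk}$ have $u_j$ in block $\beta_j$, $-u_j$ in block $\alpha_j$, and zeros elsewhere. Direct calculation gives $\langle U_i,U_j\rangle=-\kappa$ for all $i\ne j$. With $\kappa_j=1+|U_j|^2/\kappa$, it follows that

$$-\Big|\sum_jA_jU_j\Big|^2=\kappa\Big(A^2-\sum_j\kappa_jA_j^2\Big).\tag{17}$$

We use these constants in (14). The right side of (17) then differs from $\kappa F$ by a constant and a linear form in $z$ with coefficients $O(m)$.

For $f:\{0,1\}^r\to\mathbb R_{\ge0}$, the *pattern matrix* $M_N^f$ has a row for each $r$-element set $I\subseteq\{1,\dots,N\}$ and a column for each $v\in\{0,1\}^N$. Its entry is $f(v_I)$, where $v_I$ is the restriction of $v$ to $I$.

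**Proposition 4.** *Let $(k,d)$ be $(2,4)$ or $(3,3)$. Let $n$ be large, $N=\lfloor n^{1/9}\rfloor$ and $4m\le N$. There are data sets $S_I$ of $n$ points, clusterings $x^v$ in a single slice, and a nonnegative function $f$ of degree at most two, such that $|f-F|=O(1/N)$ and*

$$cost_{S_I}(x^v)-(1-n^{-2})\,opt_{S_I}=\sigma f(v_I)$$

*for all $I$ and $v$. The factor $\sigma>0$ does not depend on $I$ or $v$.*

*Proof.* Put $\eta=N^{-3}$ and $M=\lfloor(n-8N)/k\rfloor\ge N^8$. Divide the indices into $k$ groups of $M$ *anchors*, $4N$ ordered pairs, and fewer than $k$ remaining indices. Name the pairs $(j,\iota)$, with $1\le j\le4$ and $1\le\iota\le N$.

*The clusterings.* In $x^v$, group $l$ has label $l$ and the remaining indices have label $1$. Pair $(j,\iota)$ has labels $(\alpha_j,\beta_j)$ if $v_\iota=0$, and $(\beta_j,\alpha_j)$ otherwise. The cluster sizes do not depend on $v$.

*The data.* Name the elements of $I$, in increasing order, $\iota_{11},\dots,\iota_{1m},\dots,\iota_{4m}$. Place group $l$ at $\eta s_l$. Place the first point of pair $(j,\iota_{ji})$ at

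$$p_{ji}=u_j+\delta_{ji}(s_{\beta_j}-s_{\alpha_j}).$$

The numbers $\delta_{ji}=O(m/(\eta M))=O(N^{-4})$ are chosen below. Place every other point at the origin.

Call a labeling *regular* if group $l$ has label $l$ for every $l$, and each $p_{ji}$ has label $\alpha_j$ or $\beta_j$. Record the latter choice by $z_{ji}=0$ or $z_{ji}=1$, respectively. The clustering $x^v$ is regular, with $z=v_I$.

*The cost of a regular labeling.* Apply (1) with centers $c_l=\eta s_l$. The origin is equally far from all these centers. So the sum of squared distances to the assigned centers is a constant minus

$$2\eta\sum_{j,i}\delta_{ji}\,|s_{\beta_j}-s_{\alpha_j}|^2z_{ji}.$$

The tuple of sums $\sum_{a:x_a=l}(p_a-c_l)$ equals $U_0+\sum_jA_jU_j+O(N^{-2})$, where $U_0$ is a fixed vector of norm $O(m)$. Every cluster has size $M+O(N)$. Therefore

$$M\cdot cost=\mathrm{const}-2M\eta\sum_{j,i}\delta_{ji}|s_{\beta_j}-s_{\alpha_j}|^2z_{ji}-\Big|U_0+\sum_jA_jU_j\Big|^2+O(1/N).$$

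By (17), we can choose the $\delta_{ji}$, of the stated size, to match the linear coefficients of $\kappa F$. Then, for a constant $B$ and all regular labelings,

$$M\cdot cost=B+\kappa F(z)+O(1/N).\tag{18}$$

*The optimum.* The centers $\eta s_l$ show that $opt=O(N)$. Take an optimal labeling that gives equal labels to equal points. Two groups in one cluster would cost $\Omega(M\eta^2)=\Omega(N^2)$. After renaming the labels, group $l$ thus has label $l$. Its centroid is within $O(N/M)=o(\eta)$ of $\eta s_l$.

For $l\notin\{\alpha_j,\beta_j\}$, the squared distance from $p_{ji}$ to centroid $l$ exceeds that to centroid $\alpha_j$ by $\Omega(\eta)$. Hence the optimal labeling is regular. Since $\min F=0$, equation (18) gives $M\cdot opt=B+O(1/N)$.

Take $\sigma=\kappa/M$, and define $f$ by the identity in the statement. This is legitimate because all the $S_I$ are reorderings of one list, and points at the origin affect the cost only through the cluster sizes. Those sizes are fixed, so $f$ has degree at most two by (1). It is nonnegative. Finally, (18) and $Mn^{-2}opt=O(N/n)$ give $|f-F|=O(1/N)$. □

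### 4.3. From Degree to Size

We use two published lifting theorems. Expectations in this subsection are uniform over the Boolean cube.

**Fact 5** (Kothari, Meka and Raghavendra [20, Theorem 1.10]). *There are absolute constants $c_0,C_0>0$ with the following property. Let $f:\{0,1\}^r\to\mathbb R_{\ge0}$ have degree at most two, and let $N\ge r^{C_0}$ and $t\ge C_0$. If $f+(\mathbb Ef)/r$ is not a nonnegative combination of conjunctions of at most $t$ literals, then $M_N^f$ has nonnegative rank at least $N^{c_0t}$.*

The theorem in [20] is stated for $f$ composed with an inner-product gadget on $b$ bits, where $b$ is at least a large constant times $\log r$. That matrix is a submatrix of $M_N^f$ when $N\ge r2^b$. Taking $b=\lfloor\log_2(N/r)\rfloor$ gives the form above.

**Fact 6** (Lee, Raghavendra and Steurer [10, Theorem 3.8]). *There is an absolute constant $c_2>0$ with the following property. Let $g:\{0,1\}^r\to[0,1]$ and $0<\delta\le1$. Suppose that a function $\psi$ satisfies $\mathbb E\psi=1$ and $\mathbb E\psi g<-\delta$, and that $\mathbb E\psi P^2\ge0$ for every polynomial $P$ of degree at most $t$. Then, for $N\ge2r$, the semidefinite rank of $M_N^g$ is at least*

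$$\Big(\frac{c_2\,\delta N}{t\,r^2\,\|\psi\|_\infty\log N}\Big)^{t/2}\Big(\frac\delta{\|\psi\|_\infty}\Big)^{3/2}\sqrt{\mathbb Eg}.$$

**Theorem 2.** *Fix $k\ge2$ and $d\ge3$ with $(k,d)\ne(2,3)$. Consider a relaxation whose value is at least $(1-n^{-2})\,opt$ on every list of $n$ points in $\mathbb R^d$.*

*(a) If it is linear, its size is $n^{\Omega(\log n)}$.*

*(b) If it is semidefinite, its size is $n^{\Omega(\sqrt{\log n/\log\log n})}$.*

*Proof.* It suffices to treat $(2,4)$ and $(3,3)$. Extra coordinates can be set to zero. For each extra cluster, add one sufficiently distant point, which forms a singleton both in the optimum and in our clusterings.

By Fact 2, it is enough to bound the ranks of $M_N^f$ for the function in Proposition 4. Recall that $N=\lfloor n^{1/9}\rfloor$.

(a) We may assume $C_0\ge1$. Take $m=\lfloor N^{1/(3C_0)}\rfloor$, and regard $f$ as a function of $r=m^3$ variables by adding unused ones. Every row of the new pattern matrix is a row of the original one, so this does not increase the rank.

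We have $(\mathbb Ef)/r=O(1/m)$. Thus Proposition 3(a) applies to $f+(\mathbb Ef)/r$. Fact 5 gives nonnegative rank $N^{\Omega(\log m)}=n^{\Omega(\log n)}$.

(b) Take

$$t=\big\lfloor c\sqrt{\log N/\log\log N}\big\rfloor,\qquad m=\lfloor N^{1/(10t)}\rfloor.$$

For a sufficiently small constant $c>0$, we have $t\le c_1\log m/\log\log m$. By Proposition 3(b), no function sufficiently close to $f+\varepsilon_0/2$ is a sum of squares of polynomials of degree at most $t$.

Separation in the space of functions of degree at most $2t$ gives a function $\psi$ in that space with $\mathbb E\psi P^2\ge0$ for all $P$ of degree at most $t$, and $\mathbb E\psi(f+\varepsilon_0/2)<0$. Each Fourier character $\chi$ of degree at most $2t$ is a product $\chi'\chi''$ of two characters of degree at most $t$. Testing $(\chi'\pm\chi'')^2$ gives $|\mathbb E\psi\chi|\le\mathbb E\psi$. We may therefore normalize $\mathbb E\psi=1$, and then

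$$\|\psi\|_\infty\le(4m+1)^{2t}=N^{1/5+o(1)}.$$

Apply Fact 6 to $g=f/\max f$, with $r=4m$ and $\delta=\varepsilon_0/(2\max f)$. Both $\delta$ and $\mathbb Eg$ are $\Omega(m^{-2})=N^{-o(1)}$. The semidefinite rank is at least $N^{(2/5-o(1))t-O(1)}$, as required. □

**Corollary 2.** *For fixed $k\ge2$ and $d\ge3$ with $(k,d)\ne(2,3)$, the smallest exact linear relaxation of k-means on $n$ points has size $n^{\Theta(\log n)}$. The level $O(\log n)$ in Theorem 1 is optimal up to a constant factor.*

*Proof.* Combine Corollary 1 and Theorem 2(a). Certificates of level $o(\log n)$ for all data sets would give, by the proof of Corollary 1, an exact relaxation of size $n^{o(\log n)}$. □

Table 2 compares the methods for these parameters.

| Method | Sufficient | Necessary |
|---|---|---|
| Voronoi enumeration (time) | $O(n^{dk+1})$ [1]; $O(n^{d+2})$ if $k=2$ [2] | |
| Exact linear relaxation (size) | $n^{O(\log n)}$ | $n^{\Omega(\log n)}$ |
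| Exact semidefinite relaxation (size) | $n^{O(\log n)}$ | $n^{\Omega(\sqrt{\log n/\log\log n})}$ |

*Table 2: The cost of guaranteeing a global optimum.*

## 5. Conclusion

In fixed dimension and with a fixed number of clusters, global optimality in k-means always follows from inequalities on logarithmically many points. Already for two clusters in dimension four, or three in dimension three, no other linear formulation improves on this by more than a constant factor in the exponent. Semidefinite formulations also need superpolynomial size. Geometric enumeration therefore has a provable worst-case advantage over every linear or semidefinite relaxation fixed in advance.

The lower bounds do not cover methods that branch, or that choose cuts from a superpolynomial family after seeing the data. They are worst-case statements and are compatible with the good experimental behavior of small relaxations. The constant in Theorem 1 is large, because Algorithm 1 compares the points of a net in dimension $dk$.

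Two questions remain open. We have not determined the optimal size of a semidefinite relaxation. Also, Theorem 1 applies when $d\le2$ or $(k,d)=(2,3)$, but Theorem 2 does not, and some of these cases may admit exact relaxations of polynomial size.
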